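\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Phase Retrieval Subframes]{Smallest Phase Retrieval Subframes of Tensor Powers of a Finite Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tensor product of phase retrieval frames is known to do phase retrieval. This paper studies how many of the product vectors have to be kept. Let $F$ be a finite phase retrieval frame for a real or complex Hilbert space of dimension $d\ge2$, and let $N_k$ be the least size of a phase retrieval subframe of $F^{\otimes k}$. We prove that $\tau^k\le N_k\le Ck\tau^k$, where $C$ depends only on $F$, and $\tau>d$ is the value of a linear program that relaxes the complement property of $F$. If $F$ has full spark and $m$ vectors, then $\tau=dm/(m-d+1)$ and the factor $k$ can be removed. In particular, the least number of products of Pauli eigenvectors that do phase retrieval in $(\mathbb C^2)^{\otimes k}$ has order exactly $(12/5)^k$. The exponential rate is also found for continuous phase retrieval frames in finite dimensions.
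\end{abstract}

\maketitle

\section{Introduction}

Frames go back to the work of Duffin and Schaeffer \cite{DS}, and they were later extended to families indexed by a measure space \cite{AAG}. One use of their redundancy is phase retrieval, the recovery of a vector, up to a unimodular scalar, from the moduli of its coefficients. Balan, Casazza and Edidin \cite{BCE} showed that a real frame does phase retrieval exactly when it has the complement property, and that the least possible number of vectors in dimension $D$ is $2D-1$. In the complex case $4D-4$ generic vectors suffice \cite{CEHV}, while $(4-o(1))D$ are necessary \cite{HMW}. Thus bounded redundancy is enough when the vectors can be chosen freely.

In a tensor product space, the available vectors are often products of vectors from fixed frames of the factors. Farshchian, Kamyabi-Gol, Arabyani-Neyshaburi and Esmaeelzadeh \cite[Theorem 5.2]{FKAE} proved that the tensor product of two continuous frames does phase retrieval if and only if both factors do, extending an earlier discrete theorem cited there. Their theorem uses every product vector, so the redundancies of the factors multiply. It is natural to try to improve it by obtaining the same conclusion from a part of the product. Fix a phase retrieval frame $F$ of $m$ vectors in dimension $d\ge2$, and let $N_k$ be the least size of a phase retrieval subframe of $F^{\otimes k}$. The results above give
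\[
2d^k-1\le N_k\le N_1^{\,k},
\]
and we know of no earlier bounds with better exponential rates.

This paper determines the rate. We attach to $F$ a number $\tau=\tau(F)>d$, the least total mass of a measure that satisfies a fractional form of the complement property. It is the value of a finite linear program, it depends only on which subsets of $F$ are linearly independent, and it is multiplicative under tensor products. Our main result, Theorem \ref{main}, states that over both $\mathbb R$ and $\mathbb C$
\[
\tau^k\le N_k\le Ck\,\tau^k\qquad(k\ge1),
\]
with $C$ depending only on $F$. In particular, exponentially growing redundancy cannot be avoided by any choice of subframes. When $F$ has full spark, the lower bound is sharp up to a constant depending on $F$:
\[
N_k\asymp\Big(\frac{dm}{m-d+1}\Big)^k .
\]
The upper bounds are obtained by random selection. They concern uniqueness only, and we make no claim about stability or algorithms.

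A basic example is the frame of the six eigenvectors of the Pauli matrices. Here the earlier bounds have orders $2^k$ and $4^k$, and the true order is $(12/5)^k$, which is about $D^{1.263}$ with $D=2^k$. This contrasts with nearby problems in quantum tomography. Every pure state is determined by the expectations of $O(D\log^6D)$ suitable Pauli observables \cite{Liu}; see \cite{Ma} for two and three qubits. Phase retrieval is also possible with $O(D\log D)$ stabilizer states if entangled ones are allowed \cite{KZG}. Grewal, Gupta, He, Sen and Singhal \cite{GGHSS} recently showed that random Pauli measurements on a nearly linear number of copies learn any given pure state to fixed accuracy with high probability. Our lower bound shows that a nearly linear count is impossible for one fixed list of products of Pauli eigenvectors that must distinguish all vectors.

Several ideas in the proofs are borrowed. The covering numbers of the powers of a set system grow at the rate of its fractional covering number \cite{MP,Lov}, and our result is modelled on this fact. It does not follow from it, because the sets that a subframe must meet come from arbitrary tensors and need not be product sets. We handle them by showing that two tensors whose supports have a small intersection are both short combinations of product vectors from a finite list. This rests on the greedy algorithm for matroids \cite{Edm}, and it permits a union bound graded by size, as in Karger's sampling of cuts \cite{Kar}. To remove the factor $k$ we also follow the rank of a random sample through the supports of subspaces, as was done for Reed--Muller codes in \cite{ASW}. The complex case is reduced to the complement property by comparing phases along rows and columns, as in \cite{FKAE}. In this reduction the slices over a fixed basis are glued together, a scheme which is also used in \cite{GGHSS}.

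The remaining four sections are arranged as follows. Section 2 collects basic facts on frames and subframes. Section 3 introduces the fractional complement property and proves the lower bound. Section 4 constructs small subframes of tensor powers with the complement property. Section 5 passes to phase retrieval, gives examples, and treats continuous frames.

\section{Frames and Subframes}

In this section we fix notation and recall the relation between phase retrieval and the complement property. All Hilbert spaces are nonzero and finite dimensional over $\mathbb F=\mathbb R$ or $\mathbb C$, inner products are linear in the first variable, and logarithms are natural. Except in Subsection \ref{cts}, a frame is a map $F:X\to H$ on a finite set $X$ whose values span $H$.

For $f\in H$ and a subspace $W\subseteq H$ we write
\[
f(x)=\langle f,F(x)\rangle,\qquad \supp f=\{x\in X: f(x)\ne0\},\qquad \supp W=\bigcup_{g\in W}\supp g .
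\]
A set $B\subseteq X$ is called a basis if $\{F(x)\}_{x\in B}$ is a basis of $H$. The frame has full spark if every subset of $X$ with $\dim H$ elements is a basis. Subframes are identified with their index sets.

\begin{definition}
A set $\Omega\subseteq X$ does \emph{phase retrieval} if $|f|=|g|$ on $\Omega$ implies $f=\theta g$ for some $\theta\in\mathbb F$ with $|\theta|=1$. It has the \emph{complement property} if for every $S\subseteq\Omega$ at least one of $F(S)$ and $F(\Omega\setminus S)$ spans $H$. When such sets exist, $N(F)$ denotes the least size of a set that does phase retrieval, and $M(F)$ the least size of a set with the complement property.
\end{definition}

We say that $F$ has one of these properties if $X$ has it. A set with the complement property has at least $2\dim H-1$ elements. The next lemma is well known \cite{BCE,BCMN}. In the language of coding theory, the condition in part (a) defines an intersecting code \cite{CL}.

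\begin{lemma}\label{cp}
Let $F:X\to H$ be a frame and $\Omega\subseteq X$.
\begin{itemize}
\item[(a)] $\Omega$ has the complement property if and only if it meets $\supp f\cap\supp g$ for all nonzero $f,g\in H$.
\item[(b)] If $\Omega$ does phase retrieval, then it has the complement property. The converse holds when $\mathbb F=\mathbb R$.
\end{itemize}
\end{lemma}

\begin{proof}
Neither $F(S)$ nor $F(\Omega\setminus S)$ spans $H$ exactly when some nonzero $f$ vanishes on $S$ and some nonzero $g$ vanishes on $\Omega\setminus S$. This gives (a).

Suppose that $\Omega$ does phase retrieval and misses $\supp f\cap\supp g$, where $f,g\neq0$. Then $|f+g|=|f-g|$ on $\Omega$, so $f+g=\theta(f-g)$, and $f,g$ are proportional. Hence $f$ vanishes on $\Omega$, and phase retrieval gives $f=0$, a contradiction. For the converse in the real case, apply (a) to $f+g$ and $f-g$.
\end{proof}

Let $F:X\to H$ and $F':X'\to H'$ be frames. Their tensor product is the frame $(F\otimes F')(x,y)=F(x)\otimes F'(y)$ for $H\otimes H'$. Every $f\in H\otimes H'$ has \emph{slices} $f_x\in H'$ and $f^y\in H$, which depend linearly on $f$ and are determined by
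\[
f_x(y)=f^y(x)=f(x,y)\qquad(x\in X,\ y\in X').
\]
For a subspace $W\subseteq H\otimes H'$ put $W_x=\{f_x:f\in W\}$. Then $(x,y)\in\supp W$ if and only if $y\in\supp W_x$.

\begin{lemma}\label{slices}
Let $B\subseteq X$ be a basis, and let $\{F_B(x)\}_{x\in B}$ be the basis of $H$ dual to $\{F(x)\}_{x\in B}$.
\begin{itemize}
\item[(a)] Every $f\in H\otimes H'$ satisfies $f=\sum_{x\in B}F_B(x)\otimes f_x$. Consequently $\dim W\le\sum_{x\in B}\dim W_x$ for every subspace $W\subseteq H\otimes H'$.
\item[(b)] If $f\ne0$, there is a nonzero $u\in H$ such that $f_x\ne0$ for all $x\in\supp u$.
\end{itemize}
\end{lemma}

\begin{proof}
The formula in (a) holds for elementary tensors, hence for all tensors. It shows that $f\mapsto(f_x)_{x\in B}$ is injective, which gives the inequality. For (b), take $u=f^y$ for any $y$ with $f^y\ne0$.
\end{proof}

\section{Fractional Complement Property}

By Lemma \ref{cp}, a set with the complement property must meet every intersection of two supports. It must in fact meet some sets many times. We record these multiplicities and then allow arbitrary weights in place of a set. Throughout this section $F:X\to H$ has the complement property, $d=\dim H$ and $m=|X|$.

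\begin{definition}
A finite nonnegative measure $\nu$ on $X$ is \emph{admissible} if
\begin{equation}\label{adm}
\nu(\supp f\cap\supp W)\ge\dim W
\end{equation}
for every nonzero $f\in H$ and every subspace $W\subseteq H$. The least total mass of an admissible measure is denoted by $\tau(F)$, and an admissible measure of this mass is called \emph{optimal}.
\end{definition}

Passing to orthogonal complements, we can rewrite \eqref{adm} as
\[
\nu\big(X\setminus(Y\cup Z)\big)\ge d-\dim\operatorname{span}F(Z)
\]
for all $Y,Z\subseteq X$ such that $F(Y)$ does not span $H$. So $\tau(F)$ is the value of a finite linear program that depends only on which subsets of $F$ are linearly independent. The following proposition shows that the program is feasible, and solves it for full spark frames.

\begin{proposition}\label{basic}
We have
\[
\frac{dm}{m-d+1}\le\tau(F)\le M(F),
\]
and the first inequality is an equality if $F$ has full spark. In particular, $\tau(F)>d$ when $d\ge2$.
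\end{proposition}

\begin{proof}
Let $\Omega$ have the complement property, let $f\ne0$, and let $W$ be a subspace. By Lemma \ref{cp}(a), no nonzero $g\in W$ vanishes on $\Omega\cap\supp f\cap\supp W$. So this set has at least $\dim W$ points. Thus the counting measure of $\Omega$ is admissible, and $\tau(F)\le M(F)$.

Put $n=m-d+1$, and note that $n\ge d$. Every set $A\subseteq X$ with $n$ points contains the support of a nonzero vector, since its complement has $d-1$ points. Taking $W=H$ in \eqref{adm} gives $\nu(A)\ge d$ for every admissible $\nu$. Averaging over $A$ yields $(n/m)\nu(X)\ge d$.

Now let $F$ have full spark, and let $\nu$ give mass $d/n$ to each point. If $\dim W=j\ge1$, then $W^\perp$ contains at most $d-j$ frame vectors. In particular $|\supp f|\ge n$ for $f\neq0$, and
\begin{equation}\label{spark}
\nu(\supp f\cap\supp W)\ge\frac dn(n-d+j)=\Big(1-\frac dn\Big)d+\frac dn\,j\ge j .
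\end{equation}
So $\nu$ is admissible, and its mass is $dm/n$.
\end{proof}

Admissible measures control the cost of a cheapest basis. For $a:X\to[0,\infty)$ and $t\ge0$ put
\[
\beta(a)=\min_{B\text{ a basis}}\ \sum_{x\in B}a(x),\qquad U_t(a)=\{F(x):a(x)\le t\}^\perp .
\]
Observe that $\supp U_t(a)\subseteq\{a>t\}$. The first part of the next lemma is the greedy algorithm for matroids \cite{Edm}.

\begin{lemma}\label{greedy}
For every $a:X\to[0,\infty)$ the following hold.
\begin{itemize}
\item[(a)] $\beta(a)=\int_0^\infty\dim U_t(a)\,dt$.
\item[(b)] If $\nu$ is admissible and $u\ne0$, then $\sum_{x\in\supp u}\nu(x)a(x)\ge\beta(a)$.
\end{itemize}
\end{lemma}

\begin{proof}
For a basis $B$ we have $\sum_{x\in B}a(x)=\int_0^\infty|B\cap\{a>t\}|\,dt$, and the integrand is at least $\dim U_t(a)$. List $X$ in nondecreasing order of $a$, and keep each vector that is not in the span of its predecessors. For the resulting basis the integrand equals $\dim U_t(a)$ for every $t$. This proves (a). The sum in (b) equals
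\[
\int_0^\infty\nu(\supp u\cap\{a>t\})\,dt\ge\int_0^\infty\nu(\supp u\cap\supp U_t(a))\,dt ,
\]
which is at least $\beta(a)$ by \eqref{adm} and (a).
\end{proof}

We can now show that $\tau$ is multiplicative.

\begin{theorem}\label{mult}
If the frames $F:X\to H$ and $F':X'\to H'$ have the complement property, then so does $F\otimes F'$, and
\[
\tau(F\otimes F')=\tau(F)\,\tau(F').
\]
\end{theorem}

\begin{proof}
Let $\nu$ and $\nu'$ be optimal for $F$ and $F'$. Let $0\ne f\in H\otimes H'$, let $W\subseteq H\otimes H'$ be a subspace, and choose $u$ as in Lemma \ref{slices}(b). By the admissibility of $\nu'$, Lemma \ref{greedy}(b) and Lemma \ref{slices}(a), in this order,
\begin{align*}
(\nu\otimes\nu')(\supp f\cap\supp W)&=\sum_{x\in X}\nu(x)\,\nu'(\supp f_x\cap\supp W_x)\\
&\ge\sum_{x\in\supp u}\nu(x)\dim W_x\ge\min_B\sum_{x\in B}\dim W_x\ge\dim W .
\end{align*}
The case $\dim W=1$ gives the complement property. The general case shows that $\nu\otimes\nu'$ is admissible, so $\tau(F\otimes F')\le\tau(F)\tau(F')$.

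Conversely, let $\sigma$ be admissible for $F\otimes F'$. Fix a nonzero $f\in H$ and a nonzero subspace $W\subseteq H$, and put $S=\supp f\cap\supp W$. For a nonzero $f'\in H'$ and a subspace $W'\subseteq H'$, condition \eqref{adm} for $f\otimes f'$ and $W\otimes W'$ reads
\[
\sigma\big(S\times(\supp f'\cap\supp W')\big)\ge\dim W\cdot\dim W' .
\]
So the measure $A'\mapsto\sigma(S\times A')/\dim W$ is admissible for $F'$, and therefore $\sigma(S\times X')\ge\tau(F')\dim W$. Since $f$ and $W$ were arbitrary, the measure $A\mapsto\sigma(A\times X')/\tau(F')$ is admissible for $F$. Hence $\sigma(X\times X')\ge\tau(F)\tau(F')$.
\end{proof}

Combining this theorem with Proposition \ref{basic} gives our lower bound.

\begin{corollary}\label{lower}
For $1\le i\le k$, let $F_i$ be a frame of $m_i$ vectors in dimension $d_i$ with the complement property. Every subframe of $F_1\otimes\dots\otimes F_k$ with the complement property, and hence every one that does phase retrieval, has at least
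\[
\prod_{i=1}^k\tau(F_i)\ \ge\ \prod_{i=1}^k\frac{d_im_i}{m_i-d_i+1}
\]
vectors. Its redundancy is therefore at least $\exp\big(\sum_i(d_i-1)/m_i\big)$.
\end{corollary}

The number $\tau(F)$ is not a function of $m$ and $d$ alone, as the following example shows.

\begin{example}
Let $F$ consist of the $m=d(d+1)/2$ vectors $e_i$ and $e_i+e_j$, $i<j$, in $\mathbb R^d$. It does phase retrieval, since the moduli of the coefficients determine all products of two coordinates. For $f=e_i$ and $g=e_j$, the supports meet only at the frame vector $e_i+e_j$. For $f=e_i$ and $g=e_i-\sum_{j\ne i}e_j$, they meet only at $e_i$. So an admissible measure gives mass at least $1$ to every point, and $\tau(F)=m$. By Corollary \ref{lower}, no vector can be removed from any tensor power of $F$ without losing phase retrieval. For $d\ge3$, a full spark frame of the same size has $\tau<m$.
\end{example}

\section{Tensor Powers}

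We now show that the lower bound is nearly attained by subframes with the complement property. Fix a frame $F:X\to H$ with the complement property, where $d=\dim H\ge2$ and $m=|X|\ge3$. Put $\tau=\tau(F)$ and $M_k=M(F^{\otimes k})$. Let $\nu$ be an optimal measure and let $\nu_k$ be its $k$-fold product, which has total mass $\tau^k$. We regard $H^{\otimes0}$ as $\mathbb F$ with the one-vector frame $\{1\}$, and we take slices in the decomposition $H^{\otimes k}=H\otimes H^{\otimes(k-1)}$.

A random sample from $\nu_k$ has to meet all the sets $\supp f\cap\supp g$. We will show that few of them have small measure, by means of the following quantity.

\begin{definition}
The \emph{cost} of a subspace $W\subseteq H^{\otimes k}$ is $c(W)=\dim W$ if $k=0$, and
\[
c(W)=\min_{B\text{ a basis}}\ \sum_{x\in B}c(W_x)
\]
if $k\ge1$. For a vector $f$ we write $c(f)=c(\mathbb Ff)$.
\end{definition}

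\begin{lemma}\label{cost}
Let $k\ge1$.
\begin{itemize}
\item[(a)] For every subspace $W\subseteq H^{\otimes k}$, the cost is an integer with $\dim W\le c(W)\le d^k$, and $c(\{0\})=0$.
\item[(b)] For each integer $t\ge1$, the nonzero $f\in H^{\otimes k}$ with $c(f)\le t$ have at most $m^{dkt}$ different supports.
\item[(c)] If $f,g\in H^{\otimes k}$ and $f\ne0$, then $\nu_k(\supp f\cap\supp g)\ge c(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by induction from Lemma \ref{slices}(a).

(b) Each dual vector $F_B(x)$ is orthogonal to $d-1$ linearly independent frame vectors. So up to scalar multiples there are at most $m^{d-1}$ dual vectors. Apply the expansion of Lemma \ref{slices}(a) repeatedly, each time with a basis that attains the minimum in the definition of the cost. This writes $f$ as a linear combination of $c(f)$ tensor products of dual vectors. Hence every $f$ with $c(f)\le t$ lies in one of at most $m^{(d-1)kt}$ subspaces $E$ of dimension at most $t$.

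Fix such an $E$. For $z\in X^k$ let $\ell_z$ be the functional $g\mapsto g(z)$ on $E$. Given $0\ne f\in E$, let $Z=X^k\setminus\supp f$, and choose $Z_0\subseteq Z$ so that $\{\ell_z\}_{z\in Z_0}$ is a basis of the span of $\{\ell_z\}_{z\in Z}$. These functionals annihilate $f$, so $|Z_0|\le t-1$, and
\[
Z=\big\{z\in X^k:\ \ell_z\in\operatorname{span}\{\ell_w:w\in Z_0\}\big\}.
\]
Thus $E$ and $Z_0$ determine $\supp f$. There are at most $\sum_{j<t}m^{kj}\le m^{kt}$ choices for $Z_0$, which proves (b).

(c) The inequality also holds for $k=0$, and we use induction. Choose $u$ for $f$ as in Lemma \ref{slices}(b). By the induction hypothesis and Lemma \ref{greedy}(b),
\begin{align*}
\nu_k(\supp f\cap\supp g)&=\sum_{x\in X}\nu(x)\,\nu_{k-1}(\supp f_x\cap\supp g_x)\\
&\ge\sum_{x\in\supp u}\nu(x)\,c(g_x)\ge c(g).\qedhere
\end{align*}
\end{proof}

Parts (b) and (c) balance each other in a union bound.

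\begin{theorem}\label{upper}
Let $F$ be a frame of $m$ vectors in dimension $d\ge2$ with the complement property. Then for every $k\ge1$,
\[
\tau^k\le M_k\le(4d\log m)\,k\,\tau^k .
\]
\end{theorem}

\begin{proof}
The lower bound is Corollary \ref{lower}. For the upper bound, draw $L=\lceil3dk\tau^k\log m\rceil$ independent points of $X^k$ with distribution $\tau^{-k}\nu_k$. A set $S$ is missed by all of them with probability at most $\exp(-L\tau^{-k}\nu_k(S))$.

Let $\mathcal S_t$ be the family of sets $\supp f\cap\supp g$ with $1\le c(f)\le c(g)=t$. By symmetry, every intersection of the supports of two nonzero vectors belongs to some $\mathcal S_t$. By Lemma \ref{cost}, the family $\mathcal S_t$ has at most $m^{2dkt}$ members, each of measure at least $t$. So the probability that one of these intersections is missed is at most
\[
\sum_{t\ge1}m^{2dkt}\,m^{-3dkt}=\frac1{m^{dk}-1}<1 .
\]
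By Lemma \ref{cp}(a), some sample has the complement property. Finally, $L\le4dk\tau^k\log m$.
\end{proof}

\subsection{Removing the factor $k$}

The factor $k$ can be removed if \eqref{adm} has some slack for all nonzero proper subspaces.

\begin{definition}
An admissible measure $\nu$ is \emph{strict} if the inequality \eqref{adm} is strict whenever $\{0\}\ne W\ne H$.
\end{definition}

Since \eqref{adm} consists of finitely many inequalities, $\nu$ is strict if and only if there is $\gamma_0\in(0,1)$ such that
\begin{equation}\label{strict}
\nu(\supp f\cap\supp W)\ge(1-\gamma_0)d+\gamma_0\dim W\qquad(f\ne0,\ W\ne\{0\}).
\end{equation}
By \eqref{spark}, a full spark frame with $m\ge2d$ has a strict optimal measure, with $\gamma_0=d/(m-d+1)$. For strict measures, Lemma \ref{cost}(c) improves to a bound that involves the costs of both arguments.

\begin{lemma}\label{gain}
Suppose that $\nu$ satisfies \eqref{strict}, and let $\gamma_0<\gamma<1$. There is $\delta>0$ such that for all $k\ge0$ and all subspaces $U,W\subseteq H^{\otimes k}$,
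\begin{equation}\label{gainineq}
\nu_k(\supp U\cap\supp W)\ge d^{(1-\gamma)k}\,c(U)^\delta\,c(W)^\gamma .
\end{equation}
\end{lemma}

\begin{proof}
We first choose $\delta\in(0,1-\gamma)$ such that all nonzero subspaces $U,W\subseteq H$ satisfy
\begin{equation}\label{affine}
\nu(\supp U\cap\supp W)\ge d\Big(1-\gamma-\delta+\delta\dim U+\gamma\,\frac{\dim W}d\Big).
\end{equation}
If $\dim U=1$, this follows from \eqref{strict} for every $\delta$. If $\dim U\ge2$, it is enough to check that \eqref{affine} holds strictly at $\delta=0$, because there are only finitely many inequalities. For $W\ne H$ this follows from \eqref{strict} and $\gamma>\gamma_0$. For $W=H$, choose $x\in\supp U$ with $\nu(x)>0$, and a nonzero $f\in U$ with $f(x)=0$. Then $\nu(\supp U)\ge\nu(x)+\nu(\supp f)>d$, as required.

Next we show that for all $a,b:X\to[0,\infty)$,
\begin{equation}\label{onestep}
\sum_{x\in X}\nu(x)\,a(x)^\delta\,b(x)^\gamma\ge d^{1-\gamma}\beta(a)^\delta\beta(b)^\gamma .
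\end{equation}
We may assume that $\beta(a),\beta(b)>0$. Then the set of $t\ge0$ with $U_t(a)\ne\{0\}$ is an interval $[0,t_0)$ with $0<t_0<\infty$. By homogeneity we may assume that $t_0=1$, and likewise for $b$. We have $a^\delta b^\gamma\ge\min(a,1)\min(b,1)$. So the left side of \eqref{onestep} is at least
\begin{align*}
\int_0^1\!\!\int_0^1\nu(\{a>s\}\cap\{b>t\})\,ds\,dt
&\ge\int_0^1\!\!\int_0^1\nu\big(\supp U_s(a)\cap\supp U_t(b)\big)\,ds\,dt\\
&\ge d\Big(1-\gamma-\delta+\delta\beta(a)+\gamma\,\frac{\beta(b)}d\Big)\\
&\ge d\,\beta(a)^\delta\Big(\frac{\beta(b)}d\Big)^\gamma .
\end{align*}
The second step uses \eqref{affine} and Lemma \ref{greedy}(a). The third is the weighted inequality of arithmetic and geometric means.

Finally, \eqref{gainineq} is clear for $k=0$. If it holds for $k-1$, then slicing gives
\[
\nu_k(\supp U\cap\supp W)\ge d^{(1-\gamma)(k-1)}\sum_{x\in X}\nu(x)\,c(U_x)^\delta\,c(W_x)^\gamma .
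\]
Now apply \eqref{onestep} with $a(x)=c(U_x)$ and $b(x)=c(W_x)$, for which $\beta(a)=c(U)$ and $\beta(b)=c(W)$.
\end{proof}

In the next proof, the factor $c(U)^\delta$ pays for the union bound when both vectors have large cost. The remaining supports are so few that they can be treated one at a time.

\begin{theorem}\label{sharp}
Let $F$ be a frame in dimension $d\ge2$ with the complement property. If $F$ has an optimal measure that satisfies \eqref{strict}, then
\[
\limsup_{k\to\infty}\frac{M_k}{\tau^k}\le\frac1{1-\gamma_0}.
\]
\end{theorem}

\begin{proof}
Fix $\lambda>1/(1-\gamma_0)$. Choose $\gamma\in(\gamma_0,1)$ and $\epsilon\in(0,1)$ such that
\[
\eta:=\lambda-\frac1{(1-\epsilon)(1-\gamma)}>0,
\]
and let $\delta$ be given by Lemma \ref{gain}. Put
\[
D=d^k,\qquad L=\lceil\lambda\tau^k\rceil,\qquad K=\big\lceil(3dk\log m)^{1/\delta}\big\rceil ,
\]
and draw independent points $z_1,\dots,z_L$ of $X^k$ with distribution $\tau^{-k}\nu_k$. We show that, with probability tending to $1$, the sample meets $\supp f\cap\supp g$ for all nonzero $f,g$. By symmetry we may assume that $c(f)\le c(g)$.

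\emph{Pairs with $c(f)>K$.} Let $t=c(g)$. Since $t\le D$, Lemma \ref{gain} gives
\[
\nu_k(\supp f\cap\supp g)\ge K^\delta D^{1-\gamma}t^\gamma\ge3dkt\log m .
\]
Since $L\ge\tau^k$, this set is missed with probability at most $m^{-3dkt}$. As in the proof of Theorem \ref{upper}, the probability that any such set is missed is at most $1/(m^{dk}-1)$.

\emph{Pairs with $c(f)\le K$.} By Lemma \ref{cost}(b) there are at most $m^{dkK}$ possibilities for $S=\supp f$. Fix one of them, and define
\[
V_j=\{g\in H^{\otimes k}:\ g(z_i)=0\text{ for all }i\le j\text{ with }z_i\in S\},\qquad r_j=\dim V_j .
\]
If the sample misses $S\cap\supp g$ for some $g\ne0$, then $r_L\ge1$. We have $r_0=D$. Moreover $r_{j+1}=r_j-1$ if $z_{j+1}\in S\cap\supp V_j$, and $r_{j+1}=r_j$ otherwise. Given $z_1,\dots,z_j$ with $r_j=r\ge1$, Lemmas \ref{gain} and \ref{cost}(a) show that the dimension drops with probability at least
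\[
p_r=\tau^{-k}D^{1-\gamma}r^\gamma .
\]
Put $s=\epsilon p_1$, and define
\[
\Phi(0)=0,\qquad\Phi(r)=\prod_{i=1}^r\Big(1-\frac s{p_i}\Big)^{-1}\quad(1\le r\le D).
\]
For $r\ge1$ we have $\Phi(r)\ge1$ and $\Phi(r-1)\le(1-s/p_r)\Phi(r)$. Hence
\[
\mathbb E\big[\Phi(r_{j+1})\mid z_1,\dots,z_j\big]\le(1-s)\,\Phi(r_j),
\]
and so $\mathbb P(r_L\ge1)\le\mathbb E\,\Phi(r_L)\le e^{-sL}\Phi(D)$. Since $-\log(1-v)\le v/(1-\epsilon)$ for $0\le v\le\epsilon$,
\[
\log\Phi(D)\le\frac s{1-\epsilon}\sum_{r=1}^D\frac1{p_r}\le\frac{s\tau^kD^{\gamma-1}}{1-\epsilon}\int_0^Dr^{-\gamma}\,dr=\frac{s\tau^k}{(1-\epsilon)(1-\gamma)} .
\]
As $s\tau^k=\epsilon D^{1-\gamma}$, we obtain $\mathbb P(r_L\ge1)\le\exp(-\eta\epsilon D^{1-\gamma})$. Summing over $S$, the probability of failure in this case is at most
\[
\exp\big(dkK\log m-\eta\epsilon\,d^{(1-\gamma)k}\big).
\]
This tends to $0$, because $K$ grows polynomially in $k$.

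By Lemma \ref{cp}(a), it follows that $M_k\le\lceil\lambda\tau^k\rceil$ for all large $k$. Letting $\lambda$ decrease to $1/(1-\gamma_0)$ completes the proof.
\end{proof}

\begin{remark}
We do not know whether $M_k/\tau^k$ is bounded for every frame with the complement property.
\end{remark}

\section{Phase Retrieval}

Over $\mathbb R$ we have $N(F^{\otimes k})=M_k$, so the previous section already settles the problem. Over $\mathbb C$ the complement property is weaker than phase retrieval. The following refinement of the tensor product theorem shows that, for tensor powers, the difference does not affect the rate. Phase retrieval in the second factor is needed only over a basis of the first factor, and the complement property is enough elsewhere.

\begin{theorem}\label{glue}
Let $F:X\to H$ and $F':X'\to H'$ be phase retrieval frames. Suppose that $B\subseteq X$ is a basis, that $\Lambda\subseteq X$ and $\Lambda'\subseteq X'$ do phase retrieval, and that $\Omega'\subseteq X'$ has the complement property. Then
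\[
(B\times\Lambda')\cup(\Lambda\times\Omega')
\]
does phase retrieval for $F\otimes F'$. Consequently
\begin{equation}\label{rec}
N(F\otimes F')\le(\dim H)\,N(F')+N(F)\,M(F').
\end{equation}
\end{theorem}

\begin{proof}
Let $f,g\in H\otimes H'$ satisfy $|f|=|g|$ on this set. Since $\Lambda'$ does phase retrieval, for each $x\in B$ there is a unimodular $\theta_x$ with $f_x=\theta_xg_x$. If $g=0$, then $f=0$ by Lemma \ref{slices}(a). Otherwise fix $x\in B$ with $g_x\ne0$, and put $h=f-\theta_xg$.

Suppose that $h\ne0$, and choose $w\in X$ with $h_w\ne0$. By Lemma \ref{cp}(a), applied to $g_x$ and $h_w$, there is $y\in\Omega'$ with
\[
g(x,y)\ne0\qquad\text{and}\qquad h(w,y)\ne0 .
\]
We have $|f^y|=|g^y|$ on $\Lambda$, so $f^y=\theta g^y$ for some $\theta$. Evaluating at $x$ gives $\theta g(x,y)=f(x,y)=\theta_xg(x,y)$, so $\theta=\theta_x$. Thus $h^y=0$, which contradicts $h(w,y)\ne0$. Therefore $f=\theta_xg$.
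\end{proof}

We are now ready to prove the main result.

\begin{theorem}\label{main}
Let $F$ be a phase retrieval frame of $m$ vectors in a real or complex Hilbert space of dimension $d\ge2$. Put $\tau=\tau(F)$ and $N_k=N(F^{\otimes k})$. There is a constant $C$, depending only on $F$, such that the following hold for all $k\ge1$.
\begin{itemize}
\item[(a)] $\tau^k\le N_k\le Ck\,\tau^k$.
\item[(b)] If $F$ has a strict optimal measure, then $N_k\le C\tau^k$.
\item[(c)] If $F$ has full spark, then
\[
\Big(\frac{dm}{m-d+1}\Big)^k\le N_k\le C\Big(\frac{dm}{m-d+1}\Big)^k .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{glue} and induction, every power $F^{\otimes k}$ does phase retrieval. The lower bounds follow from Corollary \ref{lower}. By \eqref{rec} we have $N_k\le dN_{k-1}+N_1M_{k-1}$, where $N_0=M_0=1$. Iterating and dividing by $\tau^k$ gives
\begin{equation}\label{sum}
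\frac{N_k}{\tau^k}\le\Big(\frac d\tau\Big)^k+\frac{N_1}\tau\sum_{j=0}^{k-1}\Big(\frac d\tau\Big)^{k-1-j}\,\frac{M_j}{\tau^j}.
\end{equation}
By Proposition \ref{basic} we have $d<\tau$, so the right side is at most
\[
1+\frac{N_1}{\tau-d}\,\max_{0\le j<k}\frac{M_j}{\tau^j}.
\]
Now (a) follows from Theorem \ref{upper}, and (b) from Theorem \ref{sharp}.

In (c), Proposition \ref{basic} gives $\tau=dm/(m-d+1)$. If $m\ge2d$, the uniform optimal measure is strict by \eqref{spark}, so (b) applies. Otherwise $m=2d-1$, so that $\tau=m$ and $N_k\le m^k=\tau^k$.
\end{proof}

\begin{remark}\label{constants}
For a full spark phase retrieval frame with $m\ge2d$, the constants are explicit. Put $\kappa=(m-d+1)/(m-2d+1)$. Theorem \ref{sharp} gives $\limsup N_k/\tau^k\le\kappa$ over $\mathbb R$. Together with \eqref{sum}, it gives $\limsup N_k/\tau^k\le\kappa N_1/(\tau-d)$ over $\mathbb C$.
\end{remark}

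In the complex case the lower bound in (c) can be nearly doubled. The dimension count in the proof is the one used in \cite{BCMN}.

\begin{proposition}\label{two}
If $F$ is a phase retrieval frame of $m$ vectors in $\mathbb C^d$, then
\[
N_k\ge(2-d^{-k})\Big(\frac{dm}{m-d+1}\Big)^k .
\]
\end{proposition}

\begin{proof}
Let $\Lambda\subseteq X^k$ do phase retrieval, and let $f\ne0$. Suppose that $g$ satisfies $\operatorname{Re}\big(f(z)\overline{g(z)}\big)=0$ for all $z\in\Lambda\cap\supp f$. Then $|f+g|=|f-g|$ on $\Lambda$, so $f+g=\theta(f-g)$ with $|\theta|=1$. Here $\theta\ne-1$ because $f\neq0$, and hence $g=\frac{\theta-1}{\theta+1}f\in i\mathbb Rf$. So these real linear conditions on $g$ have a solution space of real dimension at most one, and $|\Lambda\cap\supp f|\ge2d^k-1$.

Put $n=m-d+1$. Every product $A_1\times\dots\times A_k$ of $n$-point subsets of $X$ contains the support of a nonzero elementary tensor. It therefore contains at least $2d^k-1$ points of $\Lambda$. Averaging over all such products gives $(n/m)^k|\Lambda|\ge2d^k-1$.
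\end{proof}

The following examples show the gap between the full tensor power and its smallest phase retrieval subframe.

\begin{example}
Let $H=\mathbb C^2$.
\begin{itemize}
\item[1.] The four vectors $e_1$, $e_2$, $e_1+e_2$, $e_1+ie_2$ do phase retrieval, since their rank one operators span the Hermitian matrices. By Proposition \ref{two}, none of them can be removed. Nevertheless, Theorem \ref{main}(c) gives $N_k\asymp(8/3)^k$. So all but an exponentially small fraction of the $4^k$ product vectors can be removed.
\item[2.] The Pauli eigenvectors $e_1$, $e_2$, $(e_1\pm e_2)/\sqrt2$, $(e_1\pm ie_2)/\sqrt2$ form a full spark frame with $m=6$, $N_1=4$ and $\tau=12/5$. Proposition \ref{two} and Remark \ref{constants} give
\[
(2-2^{-k})\Big(\frac{12}5\Big)^k\le N_k\le\Big(\frac{50}3+o(1)\Big)\Big(\frac{12}5\Big)^k .
\]
\end{itemize}
\end{example}

\subsection{Continuous frames}\label{cts}

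Finally, let $F:X\to H$ be a continuous frame with respect to a measure space $(X,\mu)$, where $2\le\dim H<\infty$. Assume that $F$ does phase retrieval in the sense of \cite{FKAE}, that is, $|f|=|g|$ almost everywhere implies that $f$ is a unimodular multiple of $g$. We regard $F$ as defined at every point. Let $N_k$ be the least number of points of $X^k$ at which the values of $F^{\otimes k}$ form a phase retrieval frame.

\begin{corollary}\label{continuous}
Under these assumptions, let $\tau_*$ be the infimum of $\tau(F|_Y)$ over the finite sets $Y\subseteq X$ that do phase retrieval. Then $N_k\ge\tau_*^k$ for all $k\ge1$, and $\lim_{k\to\infty}N_k^{1/k}=\tau_*$.
\end{corollary}

\begin{proof}
Choose a finite set $Y_0\subseteq X$ such that the operators $\langle\cdot,F(x)\rangle F(x)$ with $x\in Y_0$ have the same real span as those with $x\in X$. If $|f|=|g|$ on $Y_0$, then $|f|=|g|$ on $X$. So $Y_0$ does phase retrieval.

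Every finite subset of $X^k$ lies in $Y^k$ for some finite $Y\supseteq Y_0$. Hence $N_k\ge\tau_*^k$ by Corollary \ref{lower}. On the other hand, Theorem \ref{main}(a) gives $\limsup N_k^{1/k}\le\tau(F|_Y)$ for every finite $Y$ that does phase retrieval.
\end{proof}

Even a continuum of available vectors need not bring the rate down to the dimension.

\begin{example}
Let $X$ be the union of the unit circles of the three coordinate planes of $\mathbb R^3$, with arc length measure, and let $F(x)=x$. A nonzero vector is orthogonal to at most one whole circle, and to only two points of each other circle. So the supports of two nonzero vectors always meet in a set of positive measure, and $F$ does phase retrieval.

Let $\nu$ be admissible for a finite subframe. Taking $f=e_i$ and $W=\mathbb R^3$ in \eqref{adm} gives $\nu(\{x:x_i\ne0\})\ge3$ for $i=1,2,3$. Each point of $X$ has at most two nonzero coordinates, so $\nu$ has mass at least $9/2$.

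Now choose on each circle three pairwise nonparallel points off the coordinate axes. A plane through the origin contains at most three of these nine points, and a line through the origin contains at most one. So for this subframe and $f\ne0$, the set $\supp f\cap\supp W$ has at least $3$, $5$ or $6$ points when $\dim W$ is $1$, $2$ or $3$, respectively. Hence the nine points do phase retrieval, and the measure with mass $1/2$ at each of them is optimal and strict. By Corollary \ref{continuous} and Theorem \ref{main}(b), we obtain $N_k\asymp(9/2)^k$, whereas the dimension is $3^k$.
\end{example}

\end{document}
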